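# Sharp Dimension-Free Rates for an Exact Active-Set Iteration for Strongly Convex Mini-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The active-set strategy of El-Sobky and Abotahoun selects all violated or binding constraints of the epigraph form of a mini-max problem, and it forgets its earlier selections. We ask what is gained by remembering the last $w$ selections. We assume that the functions under the maximum are $\mu$-strongly convex, that the constraints are convex, that a Lagrange multiplier exists, and that each relaxed problem is solved exactly. Let $\Gamma$ be the multiplier-weighted sum of the gradient norms at the solution.

As $N\to\infty$, the worst-case error in the optimal value after $N$ iterations, over all dimensions and all numbers of functions, is asymptotic to
$$\frac{\Gamma^2}{2\mu N}\tan^2\frac{\pi}{2(w+1)}\quad\text{if } w=o(N),\qquad\qquad \frac{\pi^2\Gamma^2}{8\mu N^3}\quad\text{if } w\ge N .$$
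The second rate, including its constant, is optimal among all rules that keep the binding constraints and admit only constraints already found violated or binding.

*Mathematics subject classification:* 90C47, 90C25, 65K05, 42A05.

*Key words:* Mini-max problem, Active set, Exchange method, Rate of convergence.

## 1. Introduction

Minimizing the largest of several functions is a basic task in worst-case design, data fitting, facility location and classification. Usually few of the functions matter at the solution, so algorithms work with a subset of them and revise it as they proceed.

In this paper, we consider the problem
$$\min_{x\in\mathbb R^n}\ \Psi(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad h_j(x)\le0,\quad j=1,\dots,p. \tag{1.1}$$
With $\bar x=(x,z)$, $G_i(\bar x)=f_i(x)-z$ for $i\le m$, and $G_{m+j}(\bar x)=h_j(x)$, it takes the form
$$\min\ z\quad\text{subject to}\quad G(\bar x)\le0. \tag{1.2}$$
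A feasible point $\bar x_*=(x_*,z_*)$ is a KKT point if some $\lambda\ge0$ satisfies
$$\sum_{i\le m}\lambda_i=1,\qquad \sum_{i}\lambda_i\nabla_xG_i(\bar x_*)=0,\qquad \lambda_iG_i(\bar x_*)=0\ \text{ for all } i. \tag{1.3}$$
For such a multiplier we put
$$\Gamma=\sum_i\lambda_i\|\nabla_xG_i(\bar x_*)\|.$$
If $p=0$, then $\Gamma\le\max_i\|\nabla f_i(x_*)\|$.

El-Sobky and Abotahoun [1], following [2], treat Problem (1.2) through the index set
$$J(\bar x)=\{i:G_i(\bar x)\ge0\}$$
and its diagonal indicator matrix $D(\bar x)$. This strategy takes *all* the violated constraints, and it starts afresh at every iterate. We ask how fast the strategy itself converges, and how much it loses by forgetting.

To separate this question from the choice of steps, we solve each relaxed problem exactly, with the selected constraints kept as inequalities. The working set is the union of the last $w$ index sets, so $w=1$ is the selection rule of [1]. The algorithm of [1] instead takes one trust-region step on a quadratic model, and we claim no rate for it. We count relaxed problems, not arithmetic operations.

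Three types of earlier results bear on the question.

The first type concerns exchange methods that add the most violated constraint. Under strong convexity their error is $O(1/N)$ in every dimension, even if slack constraints are dropped, see [3, 4]. This order cannot be improved when one constraint is added at a time, see [5, 6].

The second type concerns adding all violated constraints and dropping none. Clarkson [7] showed that the number of iterations is then bounded by the number of variables. This gives no information when $N$ is smaller than the dimension. Dropping by age is a common heuristic compromise, see, e.g., [8] for its use in column generation.

The third type consists of accelerated methods. The excessive gap technique [9] gives $O(1/N^2)$ for strongly convex problems with a suitable structure. For Lipschitz convex functions, the ball acceleration of [10] needs about $\varepsilon^{-2/3}$ passes over the functions, plus sampled gradients. Under the usual regularization, this exponent corresponds to a rate $N^{-3}$. These methods use smoothing and extrapolation, and their analyses do not apply to exchange rules.

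To our knowledge, no dimension-free bound of better order than $1/N$ was known for the strategy that adds all violated constraints. For $\mu$-strongly convex $f_i$ and convex $h_j$, we prove that the optimal value $z_N$ of the $N$th relaxed problem satisfies
$$z_*-z_N\le\frac{\Gamma^2}{2\mu N^3}\left(q\left\lceil\frac{N+1}{q}\right\rceil\tan\frac{\pi}{2q}\right)^2,\qquad q=\min\{w,N\}+1. \tag{1.4}$$
As $N\to\infty$, this bound has the right order uniformly in $w$. It has the right constant when $w=o(N)$ or $w\ge N$.

Thus taking all violated constraints without memory leaves the order $1/N$ unchanged, and so does memory with one new constraint at a time. The two together give $1/N^3$, with no extrapolation and no parameter to tune. We also obtain nearly feasible points by averaging, and we extend (1.4) to the quadratic penalty of [1] when $p=0$.

The proof starts from the fact behind Clarkson's lemma, that a retained constraint cannot be violated again. A change of variables, resembling the time inversion of Brownian motion, then reduces the problem to a one-sided trigonometric approximation of Beurling–Selberg type, see [11]. We obtain this approximation by integrating over a parameter, as in [12]. Our test problems are built by convex interpolation, as in performance estimation [13].

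All norms are Euclidean. Section 2 describes the algorithm. Section 3 proves the upper bounds, and Section 4 gives the matching test problems. Section 5 concludes the paper.

## 2. Algorithm Outline

The algorithm depends only on the memory $w\in\{1,2,\dots,\infty\}$ and an initial working set.

### 2.1. Computing the iterate

Given a working set $W_k\subset\{1,\dots,m+p\}$, the iterate $\bar x_k=(x_k,z_k)$ solves
$$\min\ z\quad\text{subject to}\quad G_i(\bar x)\le0,\quad i\in W_k. \tag{2.1}$$

### 2.2. Testing the iterate and updating the working set

We write
$$J_k=J(\bar x_k),\qquad V_k=\{i:G_i(\bar x_k)>0\},\qquad B_k=W_k\cap J_k .$$
So $V_k$ contains the violated constraints and $B_k$ the binding working constraints. If $V_k$ is empty, then $\bar x_k$ solves Problem (1.2). Otherwise we set
$$W_{k+1}=\bigcup\{J_j:\ 0\le j\le k,\ j>k-w\}. \tag{2.2}$$
In other words, a constraint that has been selected is dropped once it has been slack at $w$ consecutive iterates.

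The iterates are infeasible until the last one. To reduce the infeasibility, put $\varepsilon_k=\max_iG_i(\bar x_k)$. For a set $I$ of indices with $\varepsilon_k>0$, define
$$\varepsilon_I=\Big(\sum_{k\in I}\frac1{\varepsilon_k}\Big)^{-1},\qquad \bar x_I=(x_I,z_I)=\sum_{k\in I}\frac{\varepsilon_I}{\varepsilon_k}\,\bar x_k. \tag{2.3}$$
These averages serve only as output.

### 2.3. The main algorithm

**Algorithm 2.1.** (The exact active-set iteration with memory $w$)

*Step 0.* Choose $W_0$ containing an index $i\le m$. Set $k=0$.

*Step 1.* Solve (2.1) for $\bar x_k$.

*Step 2.* Find $J_k$ and $V_k$. Stop if $V_k=\emptyset$.

*Step 3.* Form $W_{k+1}$ by (2.2), increase $k$ by one, and return to Step 1.

## 3. Global Convergence Analysis

The analysis uses the following assumptions. The third is not needed for the bound (1.4).

**Assumptions:**

$A_1$. All $f_i$ and $h_j$ are differentiable and convex on $\mathbb R^n$. For some $\mu>0$, every $f_i-\frac\mu2\|\cdot\|^2$ is convex.

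$A_2$. Problem (1.2) has a KKT point $\bar x_*$ with multiplier $\lambda$.

$A_3$. All $\|\nabla f_i\|$ and $\|\nabla h_j\|$ are at most $L$ on a convex set $\Omega$ that contains $x_*$ and the iterates under consideration.

The first lemma records the two standard properties of the iteration that we need.

**Lemma 3.1.** *Assume $A_1$ and $A_2$. Then the iterates are uniquely defined, $z_k\le z_*$, and*
$$z_{k+1}-z_k\ge\frac\mu2\|x_{k+1}-x_k\|^2, \tag{3.1}$$
$$V_k\cap V_j=\emptyset\quad\text{for }0<|k-j|\le w. \tag{3.2}$$

*Proof.* Suppose that $W_k$ contains an index $i\le m$. Then (2.1) minimizes a strongly convex function over a closed convex set containing $x_*$. So its solution is unique and $z_k\le z_*$. Some index $i\le m$ lies in $B_k\subset W_{k+1}$, so the argument continues by induction.

Removing the slack constraints leaves $\bar x_k$ a local, and hence global, solution. Thus $x_k$ minimizes $\max\{f_i:i\in B_k,\ i\le m\}$ subject to the other constraints in $B_k$, with value $z_k$. The point $x_{k+1}$ is feasible for this problem and has value at most $z_{k+1}$. Strong convexity gives (3.1).

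If $k<j\le k+w$, then $V_k\subset W_j$, which gives (3.2). $\square$

We now change variables. Let $\Delta_k=z_*-z_k$. Whenever $\Delta_k>0$, put
$$u_k=x_k-x_*,\qquad E_k=\Delta_k+\frac\mu2\|u_k\|^2,\qquad v_k=\frac{u_k}{E_k}.$$
Put also $a_i=\nabla_xG_i(\bar x_*)$ and $b_k=\sum_{i\in V_k}\lambda_ia_i$. The next lemma shows that one hyperplane separates $v_k$ from all its neighbors within the memory.

**Lemma 3.2.** *Assume $A_1$ and $A_2$. If $0<|k-j|\le w$ and $\Delta_k,\Delta_j>0$, then*
$$\langle b_k,v_k-v_j\rangle\ge1.$$

*Proof.* Let $l\in\{k,j\}$, and let $i\notin V_l$ with $\lambda_i>0$. If $i\le m$, then
$$z_l\ge f_i(x_l)\ge z_*+\langle a_i,u_l\rangle+\frac\mu2\|u_l\|^2,$$
so $\langle a_i,v_l\rangle\le-1$. If $i>m$, convexity gives $\langle a_i,v_l\rangle\le0$.

Let $\theta=\sum_{i\in V_k,\,i\le m}\lambda_i$. Since $V_k\cap V_j=\emptyset$, we have $\langle b_k,v_j\rangle\le-\theta$. By (1.3), $b_k=-\sum_{i\notin V_k}\lambda_ia_i$, so $\langle b_k,v_k\rangle\ge1-\theta$. Subtracting proves the lemma. $\square$

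The next lemma shows that (3.1) survives the change of variables, with $1/\Delta_k$ in place of $z_k$. We use the identity
$$\|\alpha a-\beta b\|^2=\alpha\beta\|a-b\|^2+(\alpha-\beta)\big(\alpha\|a\|^2-\beta\|b\|^2\big), \tag{3.3}$$
valid for all vectors $a,b$ and scalars $\alpha,\beta$.

**Lemma 3.3.** *Assume $A_1$ and $A_2$. If $\Delta_{k+1}>0$, then*
$$\frac\mu2\|v_{k+1}-v_k\|^2\le\frac1{\Delta_{k+1}}-\frac1{\Delta_k}.$$

*Proof.* Let $t=\Delta_k/E_k$, $s=\Delta_{k+1}/E_{k+1}$ and $\delta=\Delta_k-\Delta_{k+1}\ge0$. Then $s,t\in(0,1]$. By (3.3),
$$\frac\mu2E_kE_{k+1}\|v_{k+1}-v_k\|^2=\frac\mu2\|u_{k+1}-u_k\|^2+(E_k-E_{k+1})(t-s).$$
The first term on the right is at most $\delta$, by (3.1). The second equals
$$\delta\Big(1-\frac st\Big)+\Delta_{k+1}\Big(2-\frac st-\frac ts\Big),$$
which is at most $\delta(1-s/t)$. Since $E_kE_{k+1}=\Delta_k\Delta_{k+1}/(st)$ and $2st-s^2\le t^2\le1$, we obtain
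$$\frac\mu2\|v_{k+1}-v_k\|^2\le\frac{\delta\,(2st-s^2)}{\Delta_k\Delta_{k+1}}\le\frac{\delta}{\Delta_k\Delta_{k+1}}.\qquad\square$$

To combine these two lemmas without loss, we need suitable weights on the neighbors of $v_k$. Define
$$\gamma_q=\frac1q\sum_{\zeta^q=1}|1-\zeta|=\frac2q\cot\frac\pi{2q}.$$
This sequence increases to $4/\pi$, with $\gamma_1=0$ and $\gamma_2=1$.

**Lemma 3.4.** *Let $q\ge2$. There are numbers $c_j=c_{-j}\ge0$, $0<|j|<q$, with sum $\gamma_q$, such that $P(\zeta)=\sum_jc_j(1-\zeta^j)$ satisfies*
$$0\le P(\zeta)\le|1-\zeta|\quad\text{for }|\zeta|=1.$$
*Moreover, $P(\zeta)=|1-\zeta|$ when $\zeta^q=1$.*

*Proof.* For $s>0$, let $r\in(0,1)$ solve $(1-r)^2=rs^2$, and put
$$Q_s(\zeta)=\frac{1-r}{1-r^q}\sum_{j=0}^{q-1}r^j\zeta^j=\frac{(1-r)(1-r^q\zeta^q)}{(1-r^q)(1-r\zeta)}.$$
On the unit circle, $|Q_s(\zeta)|^2=\sum_{|j|<q}c_j(s)\zeta^j$. The coefficients $c_j(s)$ are nonnegative, even in $j$, and sum to one. Also
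$$|1-r^q\zeta^q|\ge1-r^q,\qquad |1-r\zeta|^2=r\big(s^2+|1-\zeta|^2\big).$$
Hence
$$0\le\sum_{0<|j|<q}c_j(s)(1-\zeta^j)=1-|Q_s(\zeta)|^2\le\frac{|1-\zeta|^2}{s^2+|1-\zeta|^2}, \tag{3.4}$$
with equality on the right when $\zeta^q=1$.

The integral of the right side over $s>0$ is $\frac\pi2|1-\zeta|$. For $j\ne0$, set $c_j=\frac2\pi\int_0^\infty c_j(s)\,ds$. Averaging (3.4) over the $q$th roots of unity and integrating shows that the $c_j$ are finite and sum to $\gamma_q$. Integrating (3.4) itself gives the other assertions. $\square$

We can now prove the main upper bound.

**Theorem 3.1.** *Assume $A_1$ and $A_2$, and suppose that Algorithm 2.1 generates $\bar x_N$, where $N\ge1$. Put $\omega=\min\{w,N\}$ and $q=\omega+1$. Then*
$$z_*-z_N\le\frac{\Gamma^2}{2\mu N^3}\left(q\left\lceil\frac{N+1}q\right\rceil\tan\frac\pi{2q}\right)^2\le\frac{8\Gamma^2}{\mu\omega^2N}. \tag{3.5}$$

*Proof.* We may suppose that $\Delta_N>0$, so that $v_0,\dots,v_N$ are defined. We extend this sequence by reflection. Let $\sigma:\mathbb Z\to\{0,\dots,N\}$ have period $2N+2$, with
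$$\sigma(k)=\sigma(-1-k)=k\quad\text{for }0\le k\le N.$$
With the weights of Lemma 3.4, put
$$s_k=\sum_{0<|j|<q}c_j\big(v_{\sigma(k)}-v_{\sigma(k+j)}\big).$$
Then $s_{-1-k}=s_k$. Parseval's identity over one period, the bound $0\le P(\zeta)\le|1-\zeta|$, and Lemma 3.3 give
$$\sum_{k=0}^N\|s_k\|^2\le\sum_{k=0}^{N-1}\|v_{k+1}-v_k\|^2\le\frac2{\mu\Delta_N}. \tag{3.6}$$

For $0\le k\le N$, let $\beta_k$ be the sum of those $c_j$ for which $\sigma(k+j)\ne k$. Since $|\sigma(k+j)-k|\le|j|\le w$, Lemma 3.2 gives
$$\|b_k\|\,\|s_k\|\ge\langle b_k,s_k\rangle\ge\beta_k. \tag{3.7}$$

For $0<|j|<q$, the equation $\sigma(k+j)=k$ forces $2k\equiv-1-j\pmod{2N+2}$. For each $j$, this holds for at most one $k\in\{0,\dots,N\}$. Therefore $\sum_k\beta_k\ge N\gamma_q$. Since $0\le\beta_k\le\gamma_q$, it follows that
$$\sum_{k=0}^N\beta_k^{2/3}\ge N\gamma_q^{2/3}.$$

Any $q$ consecutive sets $V_k$ are pairwise disjoint, by (3.2). Hence
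$$\sum_{k=0}^N\|b_k\|\le\left\lceil\frac{N+1}q\right\rceil\Gamma .$$
Now (3.7), Hölder's inequality and (3.6) yield
$$N^3\gamma_q^2\le\Big(\sum_k\|b_k\|^{2/3}\|s_k\|^{2/3}\Big)^3\le\Big(\sum_k\|b_k\|\Big)^2\sum_k\|s_k\|^2\le\left\lceil\frac{N+1}q\right\rceil^2\frac{2\Gamma^2}{\mu\Delta_N}.$$
This is the first inequality in (3.5). The second follows from $q\tan\frac{\pi}{2q}=2/\gamma_q\le2$ and $\lceil(N+1)/q\rceil\le2N/\omega$. $\square$

As an example, consider the smallest ball containing given points $y_i$, and let $R_*$ be its radius. Here $f_i(x)=\|x-y_i\|^2$, $\mu=2$ and $\Gamma=2R_*$. Repeatedly adding all uncovered points gives radii $R_N$ with $R_*^2-R_N^2\le4R_*^2/N^3$ in every dimension.

The next theorem bounds the infeasibility of the iterates and of their averages.

**Theorem 3.2.** *Assume $A_1$–$A_3$, and suppose that the algorithm does not stop at any of $\bar x_0,\dots,\bar x_{2N}$, where $N\ge1$. With $\omega=\min\{w,N\}$,*
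$$\min_{N<k\le2N}\varepsilon_k\le\frac{4L\Gamma}{\mu\omega N}.$$
*Moreover, some set $I$ of $\omega$ consecutive indices in $(N,2N]$ satisfies*
$$\Psi(x_I)\le z_*+\varepsilon_I,\qquad h_j(x_I)\le\varepsilon_I\ \text{ for all } j,\qquad\varepsilon_I\le\frac{6L\Gamma}{\mu\omega^2N}.$$

*Proof.* A constraint violated at $\bar x_k$ holds at $\bar x_{k-1}$, and $z_k\ge z_{k-1}$. Hence $\varepsilon_k\le L\|x_k-x_{k-1}\|$. By (3.1) and (3.5),
$$\sum_{k=N+1}^{2N}\varepsilon_k^2\le\frac{2L^2\Delta_N}\mu\le\frac{16L^2\Gamma^2}{\mu^2\omega^2N}.$$
This gives the first assertion.

Disjoint blocks of $\omega$ consecutive indices cover at least half of $(N,2N]$. On one such block $I$, the quadratic mean of the $\varepsilon_k$ is at most $\sqrt{32}\,L\Gamma/(\mu\omega N)$. Their harmonic mean is $\omega\varepsilon_I$ and is no larger. This proves the bound on $\varepsilon_I$.

By (3.2), each $G_i$ is positive at no more than one of the points $\bar x_k$, $k\in I$. Convexity and (2.3) therefore give $G_i(\bar x_I)\le\varepsilon_I$. Since $z_I\le z_*$, the proof is complete. $\square$

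Theorem 3.1 also applies to $z+\frac\rho2\|D(\bar x)G(\bar x)\|^2$, which is the merit function of [1] with zero multiplier estimate.

**Corollary 3.1.** *Assume $A_1$, $p=0$ and $\rho>0$. Let $\nu_*$ be the minimum of this merit function, attained at $(x_\rho,z_\rho)$. Replace (2.1) by*
$$\nu_k=\min_{\bar x}\Big\{z+\frac\rho2\sum_{i\in W_k}\max\{G_i(\bar x),0\}^2\Big\},$$
*and stop when no constraint outside $W_k$ is violated. Then $\nu_*-\nu_N$ obeys the bounds (3.5), with $\Gamma^2$ replaced by $\max_i\|\nabla f_i(x_\rho)\|^2+2\mu/\rho$.*

*Proof.* Apply Algorithm 2.1 to the $\mu$-strongly convex functions
$$\tilde f_i(x,y)=f_i(x)-\sqrt{\mu/\rho}\;y_i+\frac\mu2\|y\|^2,\qquad y\in\mathbb R^m.$$
Write their epigraph variable as $z+\frac\mu2\|y\|^2$. The constraints become $G_i(x,z)\le\sqrt{\mu/\rho}\,y_i$.

For fixed $(x,z)$, the best $y_i$ is $\sqrt{\rho/\mu}\max\{G_i,0\}$ if $i\in W_k$, and zero otherwise. So the two iterations have the same optimal values, index sets and stopping test.

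A multiplier $\lambda$ exists because $p=0$. At the solution, (1.3) gives $\nabla_y\tilde f_i=\sqrt{\mu/\rho}\,(\lambda-e_i)$, where $e_i$ is the $i$th unit vector. The squared norm of this vector is at most $2\mu/\rho$. $\square$

## 4. Worst-Case Test Problems

In this section, we construct problems on which Theorem 3.1 is asymptotically attained. All of them have $p=0$, $\mu=2$, and $C^\infty$ functions $f_i$. The first lemma supplies the extremal configuration.

**Lemma 4.1.** *For $q\ge2$ there are vectors $b_t,y_t\in\mathbb R^q$, indexed modulo $q$, with the following properties.*

1. *$\langle b_s,y_t\rangle$ equals $1-1/q$ if $s\equiv t$, and $-1/q$ otherwise.*
2. *$\sum_tb_t=0$, $\|b_t\|=\gamma_q$, and $\langle b_s,b_t\rangle\le0$ for $s\not\equiv t$.*
3. *$\|y_{t+d}-y_t\|^2\le d$ for all integers $d\ge1$, and $\|y_t\|^2\le1+\ln q$.*
4. *Any $q-1$ of the vectors $y_t$ are linearly independent.*

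*Proof.* Let $S$ be the cyclic shift of $\mathbb R^q$, and let $M=P(S)$ with $P$ from Lemma 3.4. The matrix $M$ is symmetric and circulant. Its diagonal entries equal $\gamma_q$, and its other entries are nonpositive. Its eigenvalues are $|1-\zeta|$, where $\zeta^q=1$, so its kernel consists of the constant vectors.

With $M^+$ the pseudoinverse, put
$$b_t=\gamma_q^{1/2}M^{1/2}e_t,\qquad y_t=\gamma_q^{-1/2}(M^+)^{1/2}e_t.$$
Properties 1, 2 and 4 follow at once.

Using $|1-\zeta^d|\le d|1-\zeta|$, we get
$$\|y_{t+d}-y_t\|^2=\frac1{q\gamma_q}\sum_{\zeta^q=1,\ \zeta\ne1}\frac{|1-\zeta^d|^2}{|1-\zeta|}\le\frac d{q\gamma_q}\sum_{\zeta^q=1}|1-\zeta^d|=\frac{d\,\gamma_{q/\gcd(q,d)}}{\gamma_q}\le d.$$
Finally,
$$\|y_t\|^2=\frac1{q\gamma_q}\sum_{l=1}^{q-1}\frac1{2\sin(\pi l/q)}\le1+\ln q,$$
because $\sin(\pi l/q)\ge2\min\{l,q-l\}/q$. $\square$

The second lemma turns a configuration of vectors and a list of index sets into a mini-max problem.

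**Lemma 4.2.** *Let $0<\eta<1$, $N\ge1$ and $q\ge2$. Let $v_0,\dots,v_N\in\mathbb R^n$ be linearly independent, and let $a_1,\dots,a_m\in\mathbb R^n$. Let $B_k,V_k$, $0\le k\le N+1$, be index sets with $V_{N+1}=\emptyset$. Suppose that*

*i) $\|v_k-v_j\|^2\le(1+\eta)|k-j|$ and $\|v_k\|^2\le\eta\sqrt N/4$;*

*ii) $\langle a_i,v_k\rangle$ equals $1-1/q$ for $i\in V_k$, and $-1/q$ otherwise;*

*iii) $1\le|B_k|\le q$, $B_k\cap V_k=\emptyset$, and $B_j\cap V_k\ne\emptyset$ for $k<j$.*

*Put $K=(1+2\eta)q$, and let $\bar a_k$ be the mean of the $a_i$, $i\in B_k$. Define*
$$\Delta_k=\frac1{(1+2\eta)(k+\sqrt N)},\qquad\bar x_k=(\Delta_kv_k,-\Delta_k)\quad(k\le N),$$
*and $\Delta_{N+1}=0$, $\bar x_{N+1}=0$. Then there are $2$-strongly convex $C^\infty$ functions $f_1,\dots,f_m$ with the following properties.*

*a) $G_i(\bar x_k)$ equals $K\Delta_k$ for $i\in V_k$, vanishes for $i\in B_k$, and is negative otherwise.*

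*b) $\bar x_k$ solves (2.1) for every working set that contains $B_k$ and is disjoint from $V_k$. The point $\bar x_*=\bar x_{N+1}$ is a KKT point of (1.2).*

*c) On $\Omega=\operatorname{conv}\{x_0,\dots,x_{N+1}\}$,*
$$\|\nabla f_i\|\le K\max_k\|a_i-\bar a_k\|+3N^{-1/4}.$$
*Also $\|\nabla f_i(x_*)-K(a_i-\bar a_{N+1})\|\le N^{-1/4}$.*

*Proof.* By i), $\Delta_k\|v_k\|^2\le\eta/4$, and so $\|x_k\|^2\le\eta\Delta_k/4$. We first show that
$$z_j-z_k+\|x_j-x_k\|^2<K\Delta_k\frac{|B_j\cap V_k|}{|B_j|}\qquad(j\ne k). \tag{4.1}$$
There are two cases.

*Case $j<k$.* If $k\le N$, then (3.3) and i) give
$$\|x_j-x_k\|^2\le(\Delta_j-\Delta_k)\Big(\frac{1+\eta}{1+2\eta}+\frac\eta4\Big)<\Delta_j-\Delta_k.$$
If $k=N+1$, the same conclusion follows from $\|x_j\|^2<\Delta_j$. So the left side of (4.1) is negative.

*Case $j>k$.* Here $\|x_j-x_k\|^2\le\eta\Delta_k$, so the left side is at most $(1+\eta)\Delta_k$. By iii), the right side is at least $(1+2\eta)\Delta_k$.

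The points $x_0,\dots,x_{N+1}$ are affinely independent. So there are affine functions $\chi_i$ such that $\chi_i(x_k)=0$ if $i\in B_k\cup V_k$, and $\chi_i(x_k)=1$ otherwise. For $\tau>0$, put
$$l_i(x)=K\langle a_i,x\rangle-\tau\chi_i(x),\qquad\varphi_j(x)=z_j+\|x-x_j\|^2-\frac1{|B_j|}\sum_{i\in B_j}l_i(x).$$
By ii), $l_i(x_k)+K\Delta_k/q$ equals $K\Delta_k$ on $V_k$, zero on $B_k$, and $-\tau$ elsewhere. Thus (4.1) gives, for small $\tau$,
$$\varphi_j(x_k)<\varphi_k(x_k)=z_k+K\Delta_k/q\qquad(j\ne k).$$

The function $\max_j\varphi_j-\|\cdot\|^2$ is convex and piecewise affine, and it is affine near each $x_k$. Convolve it with an even $C^\infty$ probability density of small support, and add $\|\cdot\|^2$ back. The result $\varphi$ is smooth and $2$-strongly convex, and it equals $\varphi_k$ near $x_k$. Set $f_i=\varphi+l_i$.

Assertion a) follows from the values just computed. The mean of the $f_i$, $i\in B_k$, equals $z_k+\|x-x_k\|^2$ near $x_k$. So the uniform weights on $B_k$ form a KKT multiplier, which proves b).

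Finally, $\nabla f_i(x)$ is a convex combination of the vectors
$$\nabla l_i+\nabla\varphi_j(x)=K(a_i-\bar a_j)+2(x-x_j)+O(\tau).$$
At $x_*$, only $j=N+1$ occurs. On $\Omega$ we have $2\|x-x_j\|\le2N^{-1/4}$. So c) holds for small $\tau$. $\square$

The first family of test problems exploits forgetting. Each constraint that is active at the solution is violated again just as it leaves the working set.

**Theorem 4.1.** *Let $0<\eta<1$. There is $N_0(\eta)$ such that the following holds for every $N\ge N_0(\eta)$ and every $w$. Put $\omega=\min\{w,N\}$ and $q=\omega+1$. There are a problem with $p=0$ and $m=n=N+2q$, and a set $W_0$, for which Algorithm 2.1 generates $\bar x_0,\dots,\bar x_N$ and*
$$z_*-z_N\ge(1+3\eta)^{-3}\,\frac{\Gamma^2}{2\mu N}\tan^2\frac\pi{2q}>0.$$
*Assumptions $A_1$–$A_3$ hold for these iterates with $L\le4\Gamma/\sqrt\eta$. Moreover,*
$$\Psi(x_k)-z_*\ge\omega\,(z_*-z_N)\quad\text{for all }k\le N.$$

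*Proof.* Take $b_t,y_t$ from Lemma 4.1. Let $\xi_0,\dots,\xi_{N+\omega}$ be orthonormal vectors orthogonal to $\mathbb R^q$, and put
$$v_k=y_k+\sqrt{\eta/2}\,\xi_k,\qquad 0\le k\le N.$$
We use two groups of indices.

- There are $q$ *main* indices $t$, one for each residue modulo $q$, with vectors $b_t$.
- There are *auxiliary* indices $i=0,\dots,N+\omega$, with vectors $b_i-\sqrt{2/\eta}\,\xi_i$.

For $k\le N$, let $V_k$ consist of the main index $t\equiv k$ and the auxiliary indices $i\equiv k\pmod q$ with $i\ne k$. Let $B_k$ consist of the auxiliary indices $k,\dots,k+\omega$. Let $B_{N+1}$ consist of the main indices.

The $v_k$ are linearly independent. By Lemma 4.1, condition ii) of Lemma 4.2 holds, and so does i) for large $N$, uniformly in $q\le N+1$. Each $B_j$ contains exactly one index of each residue, which gives iii). Let $f_i$ be the resulting functions, and take $W_0=B_0$.

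We show by induction that the algorithm generates the points $\bar x_k$ of Lemma 4.2 for $k\le N$. For $k=0$ this follows from b). Suppose that it holds before iteration $k$, so that $J_j=B_j\cup V_j$ for $j<k$. The only element of $B_k\setminus B_{k-1}$ is $k-1+q$, which lies in $V_{k-1}$. Hence $B_k\subset W_k$.

Now let $J_j$ be one of the sets forming $W_k$, so that $1\le k-j\le\omega$. The sets $V_j$ and $V_k$ have different residues. The only index of residue $k$ in $B_j$ is the auxiliary index $k$, which is not in $V_k$. Hence $W_k\cap V_k=\emptyset$, and b) completes the induction.

Only the main functions are active at $x_*$, and $\bar a_{N+1}=0$. So c) gives $|\Gamma-K\gamma_q|\le N^{-1/4}$. For large $N$,
$$\Gamma\le(1+3\eta)q\gamma_q=2(1+3\eta)\cot\frac\pi{2q},\qquad z_*-z_N=\Delta_N\ge\frac1{(1+3\eta)N}.$$
Since $\mu=2$, the first inequality follows.

All the vectors $a_i$ have squared norm at most $\gamma_q^2+2/\eta\le3\gamma_q^2/\eta$. By c), we may take $L\le4\Gamma/\sqrt\eta$ for large $N$. Finally, a) gives $\Psi(x_k)-z_*=(K-1)\Delta_k\ge\omega\Delta_N$. $\square$

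Fixing $\eta$ shows that the order $1/(\omega^2N)$ remains exact when $p=0$ and $\Gamma$ is replaced by the uniform gradient bound $L$. The last assertion shows that the iterates themselves can have errors of order $1/(\omega N)$. So the averaging in Theorem 3.2 is needed for the better order.

**Corollary 4.1.** *Let $e_w(N)$ be the supremum of $\mu(z_*-z_N)/\Gamma^2$ over all runs of Algorithm 2.1 on problems satisfying $A_1$ and $A_2$ with $\Gamma>0$. As $N\to\infty$,*
$$e_w(N)\sim\frac1{2N}\tan^2\frac\pi{2(w+1)}\quad\text{if }w=o(N),\qquad\qquad e_w(N)\sim\frac{\pi^2}{8N^3}\quad\text{if }w\ge N.$$
*Uniformly in $w$, we have $e_w(N)=\Theta\big(1/(N\min\{w,N\}^2)\big)$.*

*Proof.* Combine Theorems 3.1 and 4.1. In both stated regimes, $q\lceil(N+1)/q\rceil/N\to1$, and $\eta$ is arbitrary. $\square$

We next show that no other way of managing the selected constraints does better than keeping them all.

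**Definition 4.1 (Exchange Rule).** *An exchange rule is any rule for choosing the working sets in (2.1) such that*
$$B_k\subset W_{k+1}\subset W_0\cup J_0\cup\dots\cup J_k.$$

**Theorem 4.2.** *Let $0<\eta<1$, and let $N$ be sufficiently large. There are a problem with $p=0$, a set $W_0$ and a number $L\ge\Gamma>0$ with the following property. For every exchange rule started at $W_0$, assumptions $A_1$–$A_3$ hold up to iteration $N$, and*
$$z_*-z_N\ge(1+3\eta)^{-3}\,\frac{\pi^2L^2}{8\mu N^3}.$$

*Proof.* Let $r=\lceil\sqrt N\rceil$, and apply Lemma 4.1 with $q=N+1+r$. Put
$$a_i=b_i\quad(0\le i<q),\qquad v_k=y_{r+k},\quad V_k=\{r+k\}\quad(0\le k\le N),$$
and $B_k=\{0,\dots,r+k-1\}$ for $k\le N+1$. The hypotheses of Lemma 4.2 hold for large $N$. Take $W_0=B_0$.

The working set $B_j$ produces the point $\bar x_j$ of that lemma. At this point all of $B_j$ is binding, and $J(\bar x_j)=B_{j+1}$ has just one more element. The sets $B_j$ are nested. So, by induction, an exchange rule can only keep $B_j$ or pass to $B_{j+1}$. After $N$ iterations its error is therefore at least
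$$\Delta_N\ge\frac1{(1+3\eta)N}.$$

The $b_i$ have pairwise nonpositive inner products and $|B_k|\ge r$. Hence $\|\bar a_k\|\le\gamma_q/\sqrt r$. By c), we may take
$$L=K\gamma_q(1+r^{-1/2})+3N^{-1/4},$$
which is at most $(1+3\eta)\,4N/\pi$ for large $N$. With $\mu=2$, the result follows. $\square$

For comparison, we recall the standard simplex example, see [5, 6]. Let $f_i(x)=\|x\|^2+2\langle e_i,x\rangle$ on $\mathbb R^m$, so that $\mu=2$ and $\Gamma\le2$. A working set of size $k$ has optimal value $-1/k$. A rule that starts from one index and adds one per iteration thus has error at least $1/(N+1)-1/m$. Letting $m\to\infty$ gives the first row of Table 4.1.

**Table 4.1:** Worst-case values of $\mu(z_*-z_N)/\Gamma^2$ under $A_1$ and $A_2$.

| Constraints added | Memory | Worst-case value |
|---|---|---|
| one per iteration | unlimited | $\ge 1/(2N+2)$ |
| all violated or binding | $w=1$ | $\sim 1/(2N)$ |
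| all violated or binding | $w=2$ | $\sim 1/(6N)$ |
| all violated or binding | $w\to\infty$, $w=o(N)$ | $\sim \pi^2/(8w^2N)$ |
| all violated or binding | unlimited | $\sim \pi^2/(8N^3)$ |

## 5. Concluding Remarks

We have determined the dimension-free rate of the violated-or-binding strategy for strongly convex mini-max problems with exactly solved relaxations. A memory of $w\le N$ iterations divides the worst-case error by a factor of order $w^2$. Keeping every selected constraint gives the rate $\pi^2\Gamma^2/(8\mu N^3)$, and no exchange rule has a smaller asymptotic constant.

Three questions remain open. The first is the exact constant when $w/N$ tends to a general limit in $(0,1)$. The second is the exact constant for fixed $w$ in terms of $L$ rather than $\Gamma$. In both cases we have determined only the order. The third is whether the gain from memory survives when each relaxed problem is replaced by a single trust-region step, as in [1].
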